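# THE COMPLEXITY OF NONNEGATIVE TENSOR PRODUCT SPLINES IN ARRIVAL RATE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative multivariate splines are usually replaced by simpler cones, on the grounds that polynomial nonnegativity is NP-hard. This argument does not apply to tensor product splines, whose number of coefficients $N$ is exponential in the number of variables $d$. For every fixed degree $m\ge2$, with $d$ part of the input, nonnegativity can be decided in time $N^{O(\log\log N)}$, up to a polynomial in the bit length. It is shown that $N^{o(\log\log N)}$ is impossible under the exponential time hypothesis. The same bounds hold for the maximum likelihood value of a Poisson arrival rate with inexact arrivals. Under the gap version of the hypothesis, the lower bound holds even for telling an almost constant positive polynomial from one with a negative value. Finally, piecewise weighted-sum-of-squares certificates with the standard weights on boxes are considered. For polynomials within a constant factor of a fixed product-form rate, their worst-case size is proved, unconditionally, to be $d^{(1/2+o(1))d}$. Piecewise Bernstein polynomials already attain this size.

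## 1. Introduction

An arrival rate must be nonnegative, and in several variables this constraint is the main obstacle to estimating it by splines. Papp and Alizadeh [20] maximize the Poisson likelihood over two subcones of the nonnegative tensor product splines. In one the pieces are weighted sums of squares (WSOS), and in the other they have nonnegative Bernstein coefficients. They prove that both cones become dense as the subdivision is refined. Their reason for avoiding the full cone is that nonnegativity over the cube is NP-hard, already for multi-affine quadratics [3].

That hardness result concerns polynomials with $O(d^2)$ coefficients. A tensor product spline of degree $m$ has $N\ge(m+1)^d$ coefficients, so the hard instances can be solved in time polynomial in $N$ by inspecting the $2^d$ vertices. The hardness results for tensors of fixed order [13] do not settle the matter either, since here the order grows and each factor has bounded dimension. Two questions therefore remain. Can the exact estimation problem be solved in time polynomial in the size of the spline? How large must a piecewise WSOS model be to contain a given positive rate, and is it smaller than the Bernstein model?

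This paper answers both for fixed $m\ge 2$ and growing $d$. Under the exponential time hypothesis (ETH), recognition and likelihood maximization are neither polynomial nor NP-hard: their complexity is $N^{\Theta(\log\log N)}$. The upper bound follows from standard algorithms, and the contribution is the lower bound. Under the gap version of the hypothesis (Gap-ETH), we also determine the cost of approximate recognition. Without any hypothesis, we show that some polynomials within a constant factor of $\prod_i(1+x_i^2)$ need piecewise WSOS certificates of size $d^{(1/2-o(1))d}$. This holds for the standard box weights, however the boxes and degrees are chosen. A uniform Bernstein subdivision matches the bound.

Superexponential lower bounds from permutation problems were developed by Lokshtanov, Marx and Saurabh [17], and the device of guessing multiplicities appears in [5]. Our approximate reduction uses the coin-weighing argument of Erdős and Rényi [9] together with Riesz products; see [15] for the related theory of Sidon sets. Our certificate bound starts from the parity lower bounds of Grigoriev [10] and Schoenebeck [22], which were transferred to separable quantum states in [12]. Degree bounds for WSOS representations in terms of the positivity margin are studied in [16] and, recently, in [1, 23]. Here the margin relative to the product-form rate is fixed, the dimension grows, and the domain may be subdivided.

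Section 2 states the problems and gives the upper bounds. The lower bounds for exact and approximate recognition are in Sections 3 and 4. Section 5 treats certificates and can be read independently of these two sections.

## 2. Tensor product splines and inexact arrivals

Throughout, $\Delta=[0,1]^d$ and the degree $m\ge2$ is fixed. The letters $c,C$ denote positive constants independent of $d$, whose values may change.

A *spline* is an element of the tensor product of $d$ univariate spline spaces of degree $m$ with simple knots. It is given by its rational knots and its $N$ rational B-spline coefficients. With $\ell_i$ intervals along axis $i$, we have $N=\prod_i(\ell_i+m)$. A *tensor product polynomial* is a spline with one piece. For such a polynomial
$$N=(m+1)^d,\qquad d^d=N^{\Theta(\log\log N)},$$
and for every spline $d^d\le N^{O(\log\log N)}$. We write $L$ for the largest bit length of a number in the input. Conversion between B-spline coefficients and piecewise monomial coefficients takes polynomial time.

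The *recognition problem* asks whether a spline is nonnegative over $\Delta$. In the *estimation problem* we are given the knots, a partition of $\Delta$ into rational boxes $\Delta_i$ $(i\in\mathcal I)$ of positive volume, and arrival counts $n_i$, not all zero. We seek the maximum, over nonnegative splines $\lambda$, of the log-likelihood of [20],
$$f(\lambda)=-\int_\Delta\lambda+\sum_{i\in\mathcal I}n_i\ln\int_{\Delta_i}\lambda. \tag{1}$$

**Proposition 1.** *The recognition problem can be solved in time $d^{O(d)}(NL)^{O(1)}$. The optimal value of the estimation problem can be computed within $2^{-L}$ in time $d^{O(d)}(NL|\mathcal I|)^{O(1)}$.*

*Proof.* Feasibility of $s$ polynomial inequalities of total degree at most $D\ge2$ in $d$ real variables can be decided in time $(sD)^{O(d)}$ times a polynomial in the bit length [21]. Apply this to each of the at most $N$ pieces, with $s=2d+1$ and $D=md$.

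For estimation, put $n=\sum_i n_i$ and $\tau=2^{-L-1}$. A maximizer has integral $n$ [20, Lemma 1], and adding $\tau$ to it lowers $f$ by at most $\tau$. It therefore suffices to maximize $f$ within $\tau$ over
$$\mathcal K=\Big\{\lambda:\ \lambda\ge\tau,\ \int_\Delta\lambda\le3n\Big\}.$$
In B-spline coordinates, $\mathcal K$ contains the ball of radius $n/2$ about the constant $2n$. On each piece, a nonnegative spline is at most $C^d$ times its average. Its B-spline coefficients are at most $C^d\|\lambda\|_\infty$ in absolute value [2]. Hence the radius of $\mathcal K$, and the values and gradient of $f$ on $\mathcal K$, have bounds of polynomial bit length. The first part supplies a membership oracle. A concave function can be maximized over such a body in oracle-polynomial time [11, §4.3]. □

In particular, recognition is not NP-hard unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. The same is true of estimation when $N$ is counted in the input size. In the excluded case $m=1$, nonnegativity is just nonnegativity at the $N$ grid points.

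We use the following hypotheses, both for deterministic algorithms.

- **ETH** [14]. Satisfiability of 3-CNF formulas in $n$ variables cannot be decided in time $2^{o(n)}$.
- **Gap-ETH** [7, 18]. There are $\delta>0$ and $D$ with the following property. Among 3-CNF formulas in $n$ variables, each occurring in at most $D$ clauses, no $O(2^{\delta n})$ algorithm distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\delta$ of the clauses.

The version of Gap-ETH with $O(n)$ clauses is equivalent to this one, by the degree reduction of [19].

## 3. Exact recognition and maximum likelihood estimation

**Theorem 2.** *Assume ETH, and let $m\ge2$. Neither of the following can be done in time $N^{o(\log\log N)}L^{O(1)}$, even for splines with one piece:*

*(a) solving the recognition problem;*

*(b) computing the optimal value of the estimation problem within $1$, when the regions form a uniform grid of $N$ boxes and there are $N^{O(1)}$ arrivals.*

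3.1. **Encoding assignments by permutations.** Each real variable has to store about $\log d$ bits, although its degree is bounded. We force groups of variables to form permutations. The value of one variable can then be read from a product of all the others in its group.

**Lemma 3.** *Given a 3-CNF formula in $n$ variables, with $n$ large, one can construct $2^{o(d)}$ polynomials in $d=\Theta(n/\log n)$ variables in time $2^{O(d)}$. They have degree at most two in each variable, and integer coefficients whose absolute values sum to at most $2^d$. If the formula is unsatisfiable, all of them are at least $1$ over $\Delta$. If it is satisfiable, one of them takes the value $-1$ in $\Delta$.*

*Proof.* Repeat literals so that each clause has three. Put $r=\lfloor\frac14\log_2n\rfloor$ and $b=4^r\le\sqrt n$. After adding fewer than $br$ dummy variables, split the Boolean variables into $B$ blocks, each consisting of $b$ words of $r$ bits. Let $d=3Bb$.

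A *guess* specifies, for each block $j$, a sorted list $W_j(1),\dots,W_j(b)\in\{0,1\}^r$, with repetitions allowed. There are at most $(b+1)^{B\sqrt b}=2^{o(d)}$ guesses, and we construct one polynomial for each.

Introduce variables $x_{kji}$, with $k\le3$, $j\le B$, $i\le b$. For $a\in\{1,\dots,b\}$ let
$$Z^a_{kj}=\prod_{l=1}^b(bx_{kjl}-a),\qquad Y^a_{kji}=\prod_{l\ne i}(bx_{kjl}-a).$$
Let $\mathcal E$ consist of the following polynomials:

1. all $Z^a_{kj}$;
2. all $Y^a_{1ji}Y^{a'}_{kji}$ with $k\in\{2,3\}$ and $W_j(a)\ne W_j(a')$;
3. for each clause, all products $\prod_{k=1}^3Y^{a_k}_{kj_ki_k}$, where the $k$th literal belongs to word $i_k$ of block $j_k$ and is false when that word equals $W_{j_k}(a_k)$.

The factors in each product use disjoint sets of variables, so every member of $\mathcal E$ is multi-affine. Set
$$p=2^{6b+1}\sum_{e\in\mathcal E}e^2-1.$$
The absolute values of its coefficients sum to at most $n^{O(1)}b^{O(b)}=2^{o(d)}$.

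Suppose the formula is satisfiable, and take the guess listing the words of a satisfying assignment. Choose permutations $\pi_j$ such that word $i$ of block $j$ is $W_j(\pi_j(i))$, and put $x_{kji}=\pi_j(i)/b$. Then $Y^a_{kji}\ne0$ only for $a=\pi_j(i)$. All members of $\mathcal E$ vanish, and $p=-1$.

Conversely, suppose that $p(\mathbf x)<1$ for some guess. Then $|e(\mathbf x)|<2^{-3b}$ for all $e\in\mathcal E$. By the first family, for all $k,j,a$ there is an $l$ with $|bx_{kjl}-a|<\frac12$. Different values of $a$ require different $l$. Hence there are permutations $\pi_{kj}$ with $|bx_{kji}-\pi_{kj}(i)|<\frac12$, and consequently
$$\big|Y^{\pi_{kj}(i)}_{kji}\big|\ge2^{-b}.$$
The second family now shows that the word $W_j(\pi_{kj}(i))$ does not depend on $k$. The third shows that these words satisfy every clause. □

Since $d\log d=\Theta(n)$, an algorithm as in Theorem 2(a) would decide satisfiability in time $2^{o(n)}$. This proves part (a).

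3.2. **From recognition to estimation.**

*Proof of Theorem 2(b).* Let $p$ be one of the polynomials of Lemma 3. We use the estimation problem to distinguish $p\ge1$ from $\min_\Delta p=-1$. This suffices to decide satisfiability.

Divide each axis into $m+1$ equal intervals to obtain the regions $\Delta_i$. A univariate polynomial of degree at most $m$ with zero integral over each interval has $m+1$ roots, and so vanishes. Taking tensor products gives
$$\|q\|_\infty\le C^d\max_i\Big|\int_{\Delta_i}q\Big| \tag{2}$$
for every tensor product polynomial $q$.

Let $T=T_0^d$, where $T_0$ is a large constant multiple of $6(m+1)^3$. The numbers $n_i=T\int_{\Delta_i}p$ are integers. If one of them is not positive, then $p\ge1$ is false and we are done. Otherwise use them as counts. Their sum is at most $2^dT=N^{O(1)}$.

Put $f^*=\sum_i(n_i\ln n_i-n_i)$. For $\lambda\ge0$, write $\mu_i=\int_{\Delta_i}\lambda$. The inequality $\ln t\le2(\sqrt t-1)$ gives
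$$f^*-f(\lambda)=\sum_i\Big(\mu_i-n_i-n_i\ln\frac{\mu_i}{n_i}\Big)\ge\sum_i(\sqrt{\mu_i}-\sqrt{n_i})^2.$$
If $p\ge1$, the optimal value is $f^*$, attained at $Tp$.

Suppose instead that $\min p=-1$ and that some $\lambda\ge0$ has $f(\lambda)\ge f^*-4$. Then $|\mu_i-n_i|\le8\sqrt{n_i}$ for all $i$, and (2) yields
$$T\le\|\lambda-Tp\|_\infty\le8C^d\sqrt{2^dT}.$$
This is false for large $T_0$. So the optimal value is at most $f^*-4$, and an approximation within $1$ separates the two cases. □

A polynomial is a spline over every subdivision. Lemma 3 and Proposition 1 therefore also locate the subdivisions for which recognition is tractable.

**Corollary 4.** *Consider splines with $\ell(d)$ equal intervals along each axis, where $\ell(d)$ is computable in time polynomial in $d$. If $\ell(d)\ge d^c$ for some $c>0$, recognition takes polynomial time. If $\ell(d)=d^{o(1)}$ and ETH holds, it does not.*

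*Proof.* In the first case $d^d=N^{O(1)}$. In the second, $N^{O(1)}=2^{o(d\log d)}$. □

## 4. Approximate recognition

An inner approximation of the nonnegative cone need not contain polynomials close to its boundary. This suggests a much weaker task. In the *separation problem with tolerance $\sigma<1$*, we are given a tensor product polynomial $p$ and are promised that
$$\text{either}\quad|p-1|\le\sigma\ \text{ over }\Delta,\qquad\text{or}\quad\min_\Delta p<0.$$
We must decide which holds. The smaller $\sigma$ is, the easier the problem. A membership test for any subcone of the nonnegative polynomials that contains the first class solves it.

**Theorem 5.** *Let $m\ge2$. Running times below are up to a factor $L^{O(1)}$.*

*(a) For $0<\varepsilon\le\frac12$, separation with tolerance $N^{-\varepsilon}$ can be solved in time $N^{O(\log(1/\varepsilon))}$.*

*(b) Under Gap-ETH there is $c>0$ such that, for every fixed $\varepsilon\in(0,c)$, it cannot be solved in time $N^{c\log(1/\varepsilon)}$.*

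*(c) Under Gap-ETH, for every fixed $\gamma\in(0,1)$, separation with tolerance $2^{-(\log N)^\gamma}$ cannot be solved in time $N^{o(\log\log N)}$. The same then holds for every constant tolerance in $(0,1)$.*

4.1. **A bounded encoding.** The products $Y^a_{kji}$ of Section 3 can be far larger elsewhere in the cube than at the points that encode assignments. We now need to read the bits with polynomials bounded by one. Characters of a torus have this property, and the first lemma makes them available in degree two.

**Lemma 6.** *There are an integer $k_0$ and a polynomial $z\colon[0,1]^{k_0}\to\mathbb C$, with coefficients in $\mathbb Q(\mathrm i)$ and degree at most two in each variable, such that $|z|\le1$ and the image of $z$ contains the unit circle.*

*Proof.* For $u_1,u_2,u_3\in\mathbb C$, let $v$ be their mean, $e_j=u_j-v$, and $V=\sum_j|e_j|^2$. Define
$$S=\bar u_1u_2u_3+u_1\bar u_2u_3+u_1u_2\bar u_3,\qquad Z=\tfrac32v-\tfrac16S-V.$$
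Then $Z$ has degree at most two in each of the six real coordinates. Since $\sum_je_j=0$,
$$S=3|v|^2v-\tfrac12\bar v\sum_je_j^2-vV+O(V^{3/2}).$$
In a small rational box about $(1,1,1)$ we therefore have $|Z-(Z_0-V)|\le V/2$, where $Z_0=v(3-|v|^2)/2$. In this box $|Z_0|\le1$ and $\operatorname{Re}Z_0$ is close to $1$, so
$$|Z_0-V|^2\le1-2V\operatorname{Re}Z_0+V^2\le(1-V/2)^2.$$
Thus $|Z|\le1$. If $u_1=u_2=u_3=v$ and $|v|=1$, then $Z=v$, so the image contains an arc of the circle. Rescale the box to the unit cube, and multiply sufficiently many copies of $Z$ in disjoint variables. □

We shall twice use the Littlewood–Offord inequality of Erdős [8]. If an integer vector $\mathbf c$ has $k\ge1$ nonzero entries and $\mathbf a$ is a uniformly random $0/1$ or $\pm1$ vector, then $\langle\mathbf a,\mathbf c\rangle$ takes any given value with probability at most $\min(\frac12,k^{-1/2})$.

**Lemma 7.** *Fix an integer $K\ge2$. For large $b$, put $M=\lfloor b\ln b/(5\ln(2K+1))\rfloor$. In time $2^{O(bM)}$ one can find $\mathbf a_1,\dots,\mathbf a_M\in\{0,1\}^b$ with the following property. For every $\mathbf y\in\{\pm1\}^M$ there is a random $\theta\in[0,2\pi)^b$ such that*
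$$\mathbb E\cos\langle\mathbf a_j,\theta\rangle=(1-1/K)\,y_j,\qquad j=1,\dots,M.$$

*Proof.* Choose the vectors at random, and count the relations $\sum_jc_j\mathbf a_j=0$ with $0\ne\mathbf c\in\{-K,\dots,K\}^M$. Separating supports of size at most $\sqrt b$ from the others, their expected number is at most
$$((2K+1)M)^{\sqrt b}\,2^{-b}+(2K+1)^Mb^{-b/4}<1.$$
Exhaustive search finds vectors with no such relation.

Let $F_K(t)=\sum_{|c|<K}(1-|c|/K)e^{\mathrm ict}\ge0$ be the Fejér kernel, and choose $t_j\in\{0,\pi\}$ with $\cos t_j=y_j$. Expand the product $\prod_jF_K(\langle\mathbf a_j,\theta\rangle-t_j)$. Because there are no relations, its mean is $1$, and its mean against $e^{\mathrm i\langle\mathbf a_j,\theta\rangle}$ is $(1-1/K)y_j$. Take it as the density of $\theta$ with respect to the uniform distribution. □

4.2. **The trade-off between time and tolerance.**

*Proof of Theorem 5.* (a) Consider a uniform grid of small spacing $h$ on $[0,1]$, including the endpoints. The derivative vanishes at an interior extremum, so a polynomial of degree at most $m$ has uniform norm at most $1+Ch^2$ times its norm on the grid. For the product grid the factor is $(1+Ch^2)^d$, which is at most $N^\varepsilon$ for a suitable $h$ of order $\sqrt\varepsilon$. If $p$ has a negative value, then $|p-1|>(1+Ch^2)^{-d}\ge N^{-\varepsilon}$ at some grid point. There are $N^{O(\log(1/\varepsilon))}$ points to check.

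(b) and (c). Take a formula as in Gap-ETH, with $\delta<1$ rational. We may assume that every variable occurs, so there are at least $n/3$ clauses. Put $K=\lceil2/\delta\rceil$, and let $b$ and $M$ be as in Lemma 7, with $n/M$ large. The constants below do not depend on $b$.

Color the variables greedily with $2D+1$ colors, so that variables sharing a clause have different colors. Split the color classes into $B=\Theta(n/M)$ blocks of at most $M$ variables. Say that two clauses *conflict* if they meet a common block. Each clause conflicts with at most $3DM$ clauses.

For a clause $\Gamma$, let $\phi_\Gamma\colon[-1,1]^n\to[0,1]$ be the multi-affine extension of its indicator function. Put $t=\lfloor\delta n/(36DM)\rfloor$. For independent uniformly random clauses $\Gamma_1,\dots,\Gamma_t$, define
$$F(\mathbf y)=\mathbb E\Big[\mathbf 1\{\text{no two of }\Gamma_1,\dots,\Gamma_t\text{ conflict}\}\prod_{s=1}^t\phi_{\Gamma_s}(\mathbf y)\Big].$$
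Each monomial of $F$ contains at most one variable from each block. The probability of no conflict is at least $(1-\delta/4)^t$.

Give each block its own $b$ copies $z_1,\dots,z_b$ of the polynomial of Lemma 6, and replace its $j$th variable by
$$\operatorname{Re}\prod_{i:\,(\mathbf a_j)_i=1}z_i\ \in[-1,1].$$
After this substitution, let $p=1-2F/(1-\delta/2)^t$. It has degree at most two in each of
$$d=k_0bB=\Theta(n/\log b)$$
variables, and $t=\Theta(d/b)$. To compute $F$, add one clause at a time, keeping a separate partial sum for each set of blocks already used. This involves at most $(M+2)^B$ coefficients. Thus, given the vectors $\mathbf a_j$, we obtain $p$ in time $2^{O(d)}$, and $L=d^{O(1)}$.

Suppose that $\mathbf y^*$ satisfies the formula. Choose the angles of the $z_i$ by Lemma 7, independently in different blocks. By the structure of the monomials, the expected value of $F$ is
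$$F\big((1-1/K)\mathbf y^*\big)\ge(1-\delta/4)^t\Big(1-\frac1{2K}\Big)^t\ge(1-\delta/2)^t.$$
Hence $\min p\le-1$.

Suppose instead that every assignment violates a fraction $\delta$ of the clauses. The average of the $\phi_\Gamma$ is multi-affine, so it is at most $1-\delta$ throughout $[-1,1]^n$. Then $0\le F\le(1-\delta)^t$, and
$$|p-1|\le2e^{-\delta t/2}\le N^{-c_1/b}$$
for a constant $c_1>0$.

For (b), take $b=\lfloor c_1/\varepsilon\rfloor$. The reduction and the assumed algorithm together take time $2^{O(n(c+1/\log(1/\varepsilon)))}$. This contradicts Gap-ETH when $c$ is small.

For (c), take $b=\lceil n^\beta\rceil$ with $\beta=\min(\frac14,\frac{1-\gamma}2)$. The search in Lemma 7 takes time $2^{o(d)}$. For large $n$ we have $N^{-c_1/b}\le2^{-(\log N)^\gamma}$, and $N^{o(\log\log N)}=2^{o(n)}$. □

## 5. The size of piecewise weighted-sum-of-squares certificates

5.1. **Definitions and statement.** A set $T\subset\mathbb N_0^d$ is a *lower set* if $\alpha\in T$ and $0\le\alpha'\le\alpha$ imply $\alpha'\in T$.

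**Definition 8.** A *piecewise WSOS certificate* for a polynomial $p$ consists of a finite partition of $\Delta$ into axis-parallel boxes and, for each box $Q=\prod_i[s_i,s_i+h_i]$, an identity
$$p=\sum_\nu g_\nu q_\nu^2. \tag{3}$$
Here the $q_\nu$ are real polynomials, and each $g_\nu$ is the product of a subset of the $2d$ polynomials $x_i-s_i$ and $s_i+h_i-x_i$. Let $T_Q$ be the smallest lower set that contains $\alpha+\alpha'$ whenever $\mathbf x^\alpha$ and $\mathbf x^{\alpha'}$ occur in the same $q_\nu$. The *size* of the certificate is $\sum_Q|T_Q|$.

Whether one bounds total degrees or coordinate degrees, the usual semidefinite program for (3) has at least $|T_Q|$ equations. The number of weights is not charged. The boxes need not form a grid, and both the boxes and the degrees may depend on $p$. Nonnegative Bernstein coefficients of degree $m$ give a certificate with $|T_Q|\le(m+1)^d$.

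**Theorem 9.** *Let $w(\mathbf x)=\prod_{i=1}^d(1+x_i^2)$.*

*(a) Every tensor product polynomial with $w\le p\le\kappa w$ over $\Delta$ has nonnegative Bernstein coefficients on the uniform subdivision with $\lceil C\sqrt{\kappa d}\rceil$ intervals per axis. In particular, it has a certificate of size at most $(C\kappa d)^{d/2}$. The constants depend only on $m$.*

*(b) For every $\varepsilon>0$ and all large $d$, there is a polynomial $p$ of degree at most two in each variable, with $w\le p\le105\,w$, all of whose piecewise WSOS certificates have size at least $d^{(1/2-\varepsilon)d}$.*

In terms of $N=(m+1)^d$, the worst-case size for each fixed $\kappa\ge105$ is thus $N^{(1/2+o(1))\log_{m+1}\log N}$.

*Proof of (a).* We use the quadratic convergence of Bernstein coefficients under subdivision [4]. For a univariate $q$ of degree at most $m$, the $j$th coefficient on $[s,s+h]$ equals $q(\xi)+e(q)$, where $\xi=s+jh/m$ and the linear functional $e$ satisfies $|e(q)|\le Ch^2\|q\|_\infty$. Expand the tensor product of these functionals, and apply each term one variable at a time. Every multivariate coefficient then differs from the corresponding value $p(\xi)$ by at most
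$$\big((1+Ch^2)^d-1\big)\,w(\xi)\,\|p/w\|_\infty.$$
For $h\le c/\sqrt{\kappa d}$, this is at most $w(\xi)\le p(\xi)$. □

For (b) we construct a signed density under which $p/w$ has negative integral, but the square of any function with suitably restricted frequencies has nonnegative integral. We then show that the terms of a small certificate almost satisfy this restriction.

5.2. **A signed density.** For $\mathbf y\in\{\pm1\}^r$ and $\mathbf c\in\mathbb Z^r$, write $\mathbf y^{\mathbf c}=\prod_jy_j^{c_j}$.

**Lemma 10.** *There is $c_0>0$ such that, for all large $r$, there are a polynomial*
$$P(\mathbf y)=7+\sum_{j<k}P_{jk}y_jy_k,\qquad\tfrac13\le P\le35\ \text{ on }[-1,1]^r,$$
*and a linear functional $\tilde{\mathbb E}$ on the functions on $\{\pm1\}^r$ with the following properties: $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}P=-1$, $|\tilde{\mathbb E}\mathbf y^{\mathbf c}|\le1$ for all $\mathbf c$, and $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le c_0r$.*

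*Proof.* By [10, 22], for all large $n$ there is a system of $O(n)$ equations $y_iy_jy_k=\sigma$, with distinct indices and signs $\sigma=\pm1$, that has two properties. Every assignment violates at least a third of the equations. There is also a linear functional that maps $1$ to $1$, maps each left-hand side to its right-hand side, and is nonnegative on squares of polynomials of degree at most $cn$.

Introduce one common variable $y_0$, and a separate variable $v$ for each equation. Let $P+1$ be the average over the equations of
$$(y_0-\sigma y_i+y_j+y_k-2v)^2, \tag{4}$$
with squares of variables replaced by $1$. The constant term of $P$ is $7$, and $P\le35$ at the vertices.

When $y_0=1$, the minimum of (4) over $v=\pm1$ is $2(1-\sigma y_iy_jy_k)$. Changing all signs preserves $P$, so $P\ge\frac43-1$ at every vertex. Both bounds extend to the cube because $P$ is multi-affine.

Define $\tilde{\mathbb E}$ by substituting $y_0=1$ and a minimizing $v$, which is a function of three variables, and then applying the given functional. Then $\tilde{\mathbb E}P=-1$, and the substitution at most triples degrees. Add dummy variables, substituted by $1$, to reach any large $r$. Finally, redefine $\tilde{\mathbb E}$ to be zero on square-free monomials of degree above $2\lfloor c_0r\rfloor$. The remaining moments have absolute value at most $1$ by the Cauchy–Schwarz inequality. □

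Fix $0<\eta<\frac1{10}$, and put
$$\Lambda=d^{1/2-\eta/3},\qquad U=[0,\pi/4]^d.$$
Call a measurable set $\Omega\subset\mathbb R^d$ *narrow* if, for any $\xi,\xi'\in\Omega$, at least $\eta d$ coordinates satisfy $|\xi_i-\xi_i'|\le2\Lambda$.

**Lemma 11.** *For all large $d$ there are real trigonometric polynomials $\Phi$ and $R$ on $\mathbb R^d$ such that*

*(i) $\frac13\le\Phi\le35$, and the frequencies of $\Phi$ lie in $\{0,\pm2\}^d$;*

*(ii) $|R|\le100^d$ and $\int_UR\Phi\le-\frac12(\pi/4)^d$;*

*(iii) $\int_{\mathbb R^d}R|u|^2\ge0$ for every $u\in L^2(\mathbb R^d)$ whose Fourier transform vanishes outside a narrow set.*

*Proof.* Let $r=\lfloor c\eta^2d\rfloor$ with $c$ small. We first find a matrix $A\in\{\pm1\}^{r\times d}$ of rank $r$ such that, for $\mathbf c\in\mathbb Z^r$,
$$\#\{i:|(A^{\mathrm T}\mathbf c)_i|\le2\Lambda\}\ge\eta d\quad\Longrightarrow\quad|\operatorname{supp}\mathbf c|\le c_0r. \tag{5}$$

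Choose $A$ uniformly at random. If $|\operatorname{supp}\mathbf c|>c_0r$, the Littlewood–Offord inequality shows that a column lies in the slab $\{\mathbf a:|\langle\mathbf a,\mathbf c\rangle|\le2\Lambda\}$ with probability at most $(4\Lambda+1)/\sqrt{c_0r}=o(1)$.

Slabs in $\mathbb R^r$ have Vapnik–Chervonenkis dimension $O(r)$. Hence the expected maximum, over all slabs, of the difference between the fraction of columns in a slab and its probability is $O(\sqrt{r/d})$ [6, Chapters 3–4]. For small $c$, this maximum is at most $\eta/2$ with probability at least $\frac12$, and then (5) holds. A row lies in the span of the preceding rows with probability at most $2^{r-d}$, so we can also require rank $r$.

With $P$ and $\tilde{\mathbb E}$ from Lemma 10, define
$$\rho(\varphi)=\sum_{\mathbf c\in\mathbb Z^r}\rho_{\mathbf c}e^{\mathrm i\langle\mathbf c,\varphi\rangle},\qquad\rho_{\mathbf c}=\tilde{\mathbb E}[\mathbf y^{\mathbf c}]\prod_j\Big(1-\frac{|c_j|}{100}\Big)_+,$$
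and $G(\varphi)=P(\cos\varphi_1,\dots,\cos\varphi_r)$. Then $\rho$ is real and $|\rho|\le100^r$. The mean of $\rho G$ over the torus is $7-8(0.99)^2<-\frac12$. Put
$$R(\psi)=\rho(A(\psi+\psi_0)),\qquad\Phi(\psi)=G(A(\psi+\psi_0)).$$
Since $A^{\mathrm T}$ is injective, the mean of $R(\psi)\Phi(\psi)$ over $\psi_0\in[0,2\pi)^d$ equals the mean of $\rho G$. Some $\psi_0$ therefore gives (ii). The nonzero frequencies of $\Phi$ are signed sums of two rows of $A$, which gives (i).

For (iii), we may translate $u$ and assume $\psi_0=0$. Let $\mathcal D$ be a measurable fundamental domain of $A^{\mathrm T}\mathbb Z^r$ in $\mathbb R^d$. With the unitary Fourier transform, Plancherel's formula gives
$$\int R|u|^2=\int_{\mathcal D}\sum_{\mathbf c,\mathbf c'}\rho_{\mathbf c'-\mathbf c}\,\hat u(\xi+A^{\mathrm T}\mathbf c)\,\overline{\hat u(\xi+A^{\mathrm T}\mathbf c')}\,d\xi.$$
For fixed $\xi$, only those $\mathbf c$ contribute for which $\xi+A^{\mathrm T}\mathbf c$ lies in the narrow set. Fix one of them, $\mathbf c^*$. By (5), all the monomials $\mathbf y^{\mathbf c-\mathbf c^*}$ have degree at most $c_0r$ on $\{\pm1\}^r$. Thus the matrix $(\tilde{\mathbb E}\mathbf y^{\mathbf c'-\mathbf c})$ is positive semidefinite on the contributing indices. So is the matrix of Fejér coefficients $\prod_j(1-|c_j'-c_j|/100)_+$. Their entrywise product is $(\rho_{\mathbf c'-\mathbf c})$, and hence the integrand is nonnegative. □

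5.3. **Excluding small certificates.**

*Proof of Theorem 9(b).* Choose $\eta\le\varepsilon/5$. Substitute $\psi_i=\arctan x_i$. This maps $\Delta$ onto $U$, and $d\psi=d\mathbf x/w\le d\mathbf x$. Let $p=w\Phi$. Since
$$(1+x^2)e^{\pm2\mathrm i\arctan x}=(1\pm\mathrm ix)^2,$$
$p$ is a real polynomial of degree at most two in each variable, and $w\le3p\le105w$. Scaling does not affect certificates, so it suffices to treat $p$.

Suppose that $p$ has a certificate of size at most $d^{(1/2-5\eta)d}$. Put $\tau=d^{-\eta^2d/3}$. We shall prove that
$$\int_UR\Phi\,d\psi\ge-C^d\tau, \tag{6}$$
which contradicts Lemma 11(ii) for large $d$.

*Step 1: discarding some boxes.* The boxes with $|T_Q|\ge\operatorname{vol}(Q)\,d^{(1/2-4\eta)d}$ have total volume at most $d^{-\eta d}$. Their contribution to (6) is at most $C^d\tau$ in absolute value. Fix any other box $Q$. It suffices to show that its contribution is at least $-C^d\tau\operatorname{vol}(Q)$.

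*Step 2: cutting off the boundary.* Put $\zeta=d^{-\eta/3}$. On the $i$th side of $Q$, let $\chi_i$ vanish within $\zeta h_i$ of the endpoints, equal $1$ at distance at least $2\zeta h_i$ from them, and be linear in between. For $E\subseteq\{1,\dots,d\}$ let
$$\chi_E=\prod_{i\in E}\sqrt{1-\chi_i^2}\ \prod_{i\notin E}\chi_i.$$
Then $\sum_E\chi_E^2=1$ on $Q$, and $\int_Q\chi_E^2\,d\mathbf x\le(4\zeta)^{|E|}\operatorname{vol}(Q)$. The terms $R\Phi\chi_E^2$ with $|E|>\eta d$ thus contribute at most $C^d\tau\operatorname{vol}(Q)$ in absolute value.

Now fix $E$ with $|E|\le\eta d$, and one term $gq^2$ of (3). Write $\|q\|_g^2=\int_Qgq^2\,d\mathbf x$, and let
$$u=\chi_E\sqrt{g/w}\;q,$$
viewed as a function of $\psi$ and extended by zero outside the image of $Q$. We claim that
$$\int Ru^2\,d\psi\ge-C^d\tau\|q\|_g^2. \tag{7}$$
This will finish the proof. Indeed, the functions $u^2$ sum over the terms of (3) to $\chi_E^2\Phi$, the numbers $\|q\|_g^2$ sum to $\int_Qp\le C^d\operatorname{vol}(Q)$, and there are at most $2^d$ sets $E$.

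*Step 3: a narrow set.* Let $S$ be the smallest lower set containing the exponents of $q$. For $\alpha\in S$ put
$$I(\alpha)=\{i:(\alpha_i+1)/h_i\le d^{1/2-\eta}\}.$$
If $\alpha,\alpha'\in S$, then $\alpha+\alpha'$ belongs to the lower set $T_Q$, so
$$\prod_i\frac{\alpha_i+\alpha_i'+1}{h_i}\le\frac{|T_Q|}{\operatorname{vol}(Q)}<d^{(1/2-4\eta)d}.$$
Every factor is at least $1$, and those with $i\notin I(\alpha)\cap I(\alpha')$ exceed $d^{1/2-\eta}$. Since $(\frac12-\eta)(1-5\eta)\ge\frac12-4\eta$, it follows that $|I(\alpha)\cap I(\alpha')|\ge5\eta d$. Consequently the set
$$\Omega=\bigcup_{\alpha\in S}\big\{\xi:\ |\xi_i|>\Lambda\text{ for at most }2\eta d\text{ indices }i\in I(\alpha)\big\}$$
is narrow.

*Step 4: the spectrum outside $\Omega$.* Write $g=\prod_ig_i(x_i)$. Each $g_i$ is a Jacobi weight with exponents in $\{0,1\}$. Expand $q$ in products of the corresponding orthogonal polynomials. Only indices in $S$ occur. Grouping them by the value of $I(\alpha)$ gives $q=\sum_Iq_I$, with at most $2^d$ terms and $\|q_I\|_g\le\|q\|_g$. Let $u=\sum_Iu_I$ be the corresponding decomposition of $u$.

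For a univariate polynomial $v$ of degree at most $k$, the Jacobi differential equation gives
$$\int(x-s_i)(s_i+h_i-x)\,g_i\,(v')^2\,dx\le k(k+3)\int g_iv^2\,dx,$$
with both integrals over the $i$th side of $Q$. On the support of $\chi_i$, the factor $(x-s_i)(s_i+h_i-x)$ is at least $\zeta h_i^2/2$. There, both $|\chi_i'|$ and $|g_i'/g_i|$ are at most $2/(\zeta h_i)$. Since $1\le dx/d\psi\le2$, we obtain
$$\Big\|\frac d{d\psi}\Big(\chi_i\sqrt{\frac{g_i}{1+x^2}}\,v\Big)\Big\|_{L^2(d\psi)}\le\frac{C(k+1)}{\zeta h_i}\,\|v\|_{g_i}. \tag{8}$$
Without the derivative, the same map has norm at most $1$ in every degree. This remains true if $\chi_i$ is replaced by $\sqrt{1-\chi_i^2}$.

The norm of a tensor product of Hilbert space operators is the product of their norms. For $J\subseteq I\setminus E$, inequality (8) therefore gives
$$\Big\|\Big(\prod_{i\in J}\partial_{\psi_i}\Big)u_I\Big\|_2\le\big(Cd^{1/2-\eta}/\zeta\big)^{|J|}\|q\|_g=\big(C\Lambda d^{-\eta/3}\big)^{|J|}\|q\|_g.$$
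If $\xi\notin\Omega$, more than $\eta d$ indices $i\in I\setminus E$ satisfy $|\xi_i|>\Lambda$. Apply Plancherel's formula, and sum over all $I$ and all $J\subseteq I\setminus E$ of size $\lceil\eta d\rceil$. The result is
$$\|\hat u\|_{L^2(\mathbb R^d\setminus\Omega)}\le C^d\tau\|q\|_g.$$

Let $u_\Omega$ have Fourier transform $\mathbf 1_\Omega\hat u$. By Lemma 11(iii), $\int R|u_\Omega|^2\ge0$. Moreover,
$$\Big|\int R\,(u^2-|u_\Omega|^2)\Big|\le2\|R\|_\infty\|u\|_2\|u-u_\Omega\|_2\le C^d\tau\|q\|_g^2.$$
This proves (7), and with it (6). □

## 6. Conclusion

Under ETH, nonnegative tensor product splines of fixed degree $m\ge2$ cannot be recognized in polynomial time when the dimension is part of the input, nor can the Poisson likelihood be maximized over them. This justifies the use of inner approximations in [20], although the true complexity is only $N^{\Theta(\log\log N)}$. Under Gap-ETH, no inner approximation with a polynomial-time membership test contains even a fixed uniform neighborhood of the constant rate in all dimensions. For the piecewise certificates of Definition 8 the obstruction is unconditional, and on the class of Theorem 9 semidefinite constraints do not improve the leading exponent attained by Bernstein coefficients.

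These results are asymptotic in $d$, and they do not compare the two models in two or three variables. Two questions remain open here. One is whether ETH alone implies Theorem 5(c). The other is whether the bound of Theorem 9(b) extends to all semidefinite representable inner approximations that contain the polynomials between $w$ and $105\,w$, with size measured by the number of matrix entries.
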